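# Merging information when the density ratio cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Summary.** Two samples, of sizes $n$ and $N$, come from densities on $\mathbb R^p$ whose log-ratio is linear, with unknown coefficients of bounded norm. The usual way to merge the samples is to fit these coefficients, which cannot be done consistently when $p$ exceeds $n$. We show that the fit is unnecessary. Suppose that the unknown base-line distribution is sub-Gaussian and that the first distribution has a non-degenerate covariance and a spectral gap, uniformly in $p$. Bounded perturbations of smooth, strongly log-concave densities qualify. If $n\to\infty$ and $N/(np)\to\infty$, the mean of any bounded function under the first distribution can be estimated with the Cramér–Rao variance of the model with known base-line, however large $p$ is. No sparsity is needed. The threshold is sharp when $p\ge n^{1+\lambda}$ for some $\lambda>0$: if $N/(np)\to0$ then, near a normal base-line and for functions of one coordinate, the second sample gives no first-order gain in minimax risk. For the same range of $p$ we find the minimax rate for a Hölder marginal density over the perturbed log-concave class. The estimators are explicit, but their running time is at least exponential in $p$.

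*Keywords*: Biased sampling; Defensive forecasting; Density ratio model; High dimension; Minimax risk; Spectral gap

## 1. Introduction

Let a binary response follow a logistic regression on a $p$-dimensional covariate $x$, and suppose that $n$ cases and $N$ controls are sampled retrospectively. The covariate densities $g_1$ and $g_2$ of the two groups then satisfy the density ratio model

$$g_1(x)=\exp(\alpha+x'\beta)\,g_2(x), \tag{1}$$

in which $\theta=(\alpha,\beta')'$ and the base-line $g_2$ are both unknown (Anderson, 1979; Qin, 1998). We call the first sample the target sample and the second the reference sample.

Fokianos (2004) showed that such models allow one sample to improve the density estimate for another. He fitted $\theta$ by empirical likelihood, reweighted the pooled data and smoothed the result. The leading bias of the kernel estimator is unchanged and its variance falls. Cheng and Chu (2004) reached the same conclusion for two samples, and Chen and Liu (2013) treated quantiles. For fixed $p$, Zhang and Chen (2023) found the limit of these gains: if $N/n\to\infty$, the target distribution function is estimated as well as if $g_2$ were known. Chen (2026) obtained a parametric rate in $n$ for a reweighted nonparametric estimator.

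All these methods start from an accurate estimate of $\beta$. When $p$ is of order $n$ or larger there is none, even if $N=\infty$. For a known standard normal base-line, for instance, estimating $\beta$ in the unit ball is a normal means problem with minimax risk of order $\min(1,p/n)$. There are corrections for inconsistent logistic fits under Gaussian designs with $p$ proportional to the sample size (Sur and Candès, 2019; Celentano and Wainwright, 2023). They do not cover an unknown base-line with $p/n\to\infty$. Yet a few cases, many covariates and a large bank of controls is the situation in which merging is most needed.

Our aim is to determine what merging can achieve there. Under conditions (A1)–(A3) below, Section 2 constructs an estimator that attains the parametric efficiency bound when $N/(np)\to\infty$, with no restriction on $p/n$. The dimension of $\beta$ is thus paid for by the reference sample alone. For $p\ge n^{1+\lambda}$ we also show that the whole gain can vanish when $N/(np)\to0$. Section 3 gives the minimax rate for marginal densities in that range of $p$, over bounded perturbations of smooth, strongly log-concave base-lines. Section 4 contains examples, and the proofs are in Appendix A.

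The construction draws on three earlier ideas.

- Conditioning on a sufficient statistic removes the tilt (Andersen, 1970). We condition on the sum of two observations.
- A predictor whose errors are uncorrelated with every candidate weight function has the right mean in every reweighted population. This is the universal adaptability of Kim *et al.* (2022), which builds on Hébert-Johnson *et al.* (2018); see also Ye and Li (2026). We obtain such a predictor by defensive forecasting (Vovk *et al.*, 2005) followed by averaging. Related online constructions appear in Gupta *et al.* (2022) and Noarov and Roth (2026).
- An additive function of two observations that is close to a function of their sum is close to linear (Johnson and Barron, 2004).

Work on universal adaptability imputes a response that is missing in the target population and absent from the weight function. In model (1) every variable is observed and may enter the weight, and the problem is to reduce variance. We show that imputing from pair sums contracts the non-linear part of an influence function and nearly preserves its linear part. Repeating the step gives efficiency.

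## 2. Inference

Let $G_1$ and $G_2$ be the two distributions, with expectations $E_1$ and $E_2$. The target sample is $X_1,\dots,X_n$, with mean $\bar X$. Put $\mu=E_1(X)$ and $\Sigma=\operatorname{var}_1(X)$. Throughout, $X$ and $X^*$ are independent draws from the same distribution, and $S=X+X^*$. For a known constant $\kappa\ge2$ we assume the following.

**(A1)** $\|\theta\|\le\kappa$, and $E_2\exp(u'X)\le\exp\{\kappa(1+\|u\|^2)\}$ for all $u\in\mathbb R^p$.

**(A2)** $\Sigma\succeq\kappa^{-1}I$.

**(A3)** For every $h\in L^2(G_1)$ and every measurable $\chi$,
$$E_1\{h(X)+h(X^*)-\chi(S)\}^2\ \ge\ \frac2\kappa\,\min_{\ell\text{ affine}}E_1\{h(X)-\ell(X)\}^2 .$$

Condition (A3) is a multivariate form of the spectral gap studied by Johnson (2020). The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, $N$, $p$ or the dimension $K$ introduced below.

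For $L\ge2$, let $\mathcal G(L)$ be the set of models (1) with $\|\beta\|\le L$ and $L^{-1}\le g_2/g_0\le L$, for some Lebesgue density $g_0=e^{-W}$ whose mean has norm at most $L$ and for which $W$ is twice continuously differentiable with $L^{-1}I\preceq\nabla^2W\preceq LI$. The density $g_0$ is unknown, and $g_2/g_0$ need only be measurable.

*Lemma 1.* Every model in $\mathcal G(L)$ satisfies (A1)–(A3), with $\kappa$ depending only on $L$. The conditional density of the first $d$ coordinates of $X$ given $S$ is bounded by a constant depending only on $L$ and $d$.

We wish to estimate $\psi=E_1f(X)$ for a given $f:\mathbb R^p\to\mathbb R^K$. Indicator functions give values of the distribution function. If $g_2$ were known, the Cramér–Rao bound for the total mean-square error would be $V/n$, where

$$V=\operatorname{tr}(\Gamma\Sigma\Gamma'),\qquad \Gamma=\operatorname{cov}_1\{f(X),X\}\,\Sigma^{-1}. \tag{2}$$

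The likelihood ratio of a pair is $\exp(2\alpha+S'\beta)$. Hence the law of $(X,X^*)$ given $S$ is the same under $G_1$ and $G_2$. We require that, for a known $B$,

$$E\{f(X)f(X)'\mid S\}\preceq B^2I\quad\text{almost surely}. \tag{3}$$

This holds whenever $\|f\|\le B$.

For a function $h$, put $m(s)=E\{h(X)\mid S=s\}$. If $m$ were known, $m(S)$ would be unbiased for $E_1h(X)$ whatever the value of $\beta$. We make no attempt to estimate this function of $p$ variables consistently. Two weaker properties suffice.

*Lemma 2.* Assume (A1), and let $h:\mathbb R^p\to\mathbb R^K$ satisfy (3) with $B=1$. Let $T\ge p+K$ and $\varepsilon=\{(p+K)/T\}^{1/2}$. From $h$, $\kappa$ and $T$ independent pairs drawn from $G_2$, one can construct a function $\hat m$, with values in the unit ball of $\mathbb R^K$, such that

$$\big\|E_1[\ell(S)\{\hat m(S)-m(S)\}]\big\|\le\xi\varepsilon \tag{4}$$

for every real affine function $\ell$ whose coefficient vector has norm at most 1, and

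$$E_1\|\hat m(S)\|^2\le E_1\|m(S)\|^2+\xi\varepsilon^{1/2}. \tag{5}$$

Here $\hat m$ is held fixed under $E_1$, and $\xi\ge0$ is a random variable with $E(\xi^2)\le C(\kappa)$.

The construction is given in Appendix A.2. Write $\sigma^2(h)=\operatorname{tr}\operatorname{var}_1\{h(X)\}$, and let
$$\Pi h(x)=\operatorname{cov}_1\{h(X),X\}\Sigma^{-1}(x-\mu)$$
be the linear part of $h$. Up to centring, the $U$-statistic with kernel $\hat m(x+x^*)$ has influence function $k(x)=2E_1\hat m(x+X)$.

*Lemma 3.* In the setting of lemma 2, assume also (A2) and (A3). Then, with $C=C(\kappa)$,

$$\sigma(\Pi k-\Pi h)\le C\xi K^{1/2}\varepsilon, \tag{6}$$

$$\sigma^2(k-\Pi k)\le(1-\kappa^{-1})\,\sigma^2(h-\Pi h)+C\xi(\varepsilon^{1/2}+K^{1/2}\varepsilon). \tag{7}$$

The function $k$ is an average under $G_1$, so a few target observations approximate it in mean square, in any dimension. The step can therefore be repeated.

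Fix integers $J$ and $n_0$. Divide the reference sample into $J$ blocks of $T=\lfloor N/(2J)\rfloor$ pairs. Set aside $J-1$ blocks $I_1,\dots,I_{J-1}$ of $n_0$ target observations each, and let $\mathcal I$ index the remaining $\nu$ observations. Start from $h_1=f$. For $j=1,\dots,J$, apply lemma 2 to $h_j/(2^{j-1}B)$, using the $j$th reference block, and multiply the output by $2^{j-1}B$ to obtain $\hat m_j$. If $j<J$, put
$$h_{j+1}(x)=\frac2{n_0}\sum_{i\in I_j}\hat m_j(x+X_i),$$
so that $\|h_{j+1}\|\le2^jB$. The estimator is

$$\hat\psi=\sum_{j=1}^J\frac1{\nu(\nu-1)}\sum_{i,l\in\mathcal I,\ i\ne l}\hat m_j(X_i+X_l)\;-\;\sum_{j=2}^J\frac1\nu\sum_{i\in\mathcal I}h_j(X_i). \tag{8}$$

If $N<4J(p+K)$ we set $\hat\psi=0$ instead.

*Theorem 1.* Assume (A1)–(A3) and (3).

(a) With $J=1$, for all $n\ge2$ and all $N$, $p$ and $K$,
$$E\|\hat\psi-\psi\|^2\le C(\kappa)B^2\Big(\frac1n+\frac{p+K}N\Big).$$

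(b) For each $\delta\in(0,1)$ there are $J$, $n_0$ and $C$, depending only on $\delta$ and $\kappa$, such that for all $n\ge C$, all $K\le n$ and all $N$ and $p$,
$$E\|\hat\psi-\psi-\Gamma(\bar X-\mu)\|^2\le B^2\Big(\frac\delta n+C\,\frac{p+K}N\Big).$$

*Corollary 1.* Let $f$ be real valued with $|f|\le1$. If $n\to\infty$ and $N/(np)\to\infty$, then $J$ and $n_0$ can be chosen so that
$$nE(\hat\psi-\psi)^2=V+o(1),$$
uniformly over $f$ and over the models satisfying (A1)–(A3) with a fixed $\kappa$. If $V$ is bounded away from 0, then $(n/V)^{1/2}(\hat\psi-\psi)$ is asymptotically standard normal.

For fixed $p$ the condition is that of Zhang and Chen (2023). For large $p$ it cannot be improved. Let $\phi_p$ be the standard normal density on $\mathbb R^p$. For $0<\eta\le1/2$, let $\mathcal N(\eta)\subset\mathcal G(2)$ consist of the models with $|g_2/\phi_p-1|\le\eta$ and with $\beta$ a unit vector whose first coordinate is 0.

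*Theorem 2.* Let $f(x)=f_0(x_1)$, where $f_0$ is a fixed bounded function, and suppose that $\sigma_0^2=\operatorname{var}\{f_0(U)\}>0$ for standard normal $U$. Fix $\lambda>0$ and $\eta\in(0,1/2]$. If $n\to\infty$, $p\ge n^{1+\lambda}$ and $N/(np)\to0$, then
$$\liminf\ \inf_{\tilde\psi}\ \sup_{\mathcal N(\eta)}\ nE(\tilde\psi-\psi)^2\ \ge\ \sigma_0^2,$$
where the infimum is over all estimators based on both samples.

*Remark 1.* On $\mathcal N(\eta)$ we have $g_1(x)/\phi_p(x-\beta)=1+O(\eta)$. Hence $\operatorname{var}_1(f)=\sigma_0^2+O(\eta)$ and $V=[E\{Uf_0(U)\}]^2+O(\eta)$. For small $\eta$ the second quantity is strictly smaller than the first. Thus, as $\eta\to0$, the plain sample mean is asymptotically minimax when $N/(np)\to0$, whereas the full parametric gain is available when $N/(np)\to\infty$.

*Remark 2.* With more than two samples, theorem 1 applies to each target in turn, with the largest sample as the reference, provided that each pair satisfies (A1)–(A3).

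## 3. Combined estimators of marginal densities

Fix $d$, and let $q$ be the density under $G_1$ of the first $d$ coordinates of $X$. The corresponding margins of $G_1$ and $G_2$ need not satisfy a parametric density ratio model, because their ratio involves an integral over the other $p-d$ coordinates. The problem therefore cannot be reduced to that of Fokianos (2004) by discarding covariates.

For $s>0$, let $\mathcal G(L,s)$ consist of the models in $\mathcal G(L)$ for which the Hölder norm of order $s$ of $q$ on $[0,1]^d$ is at most $L$. Define
$$\operatorname{MISE}(\hat q)=E\int_{[0,1]^d}(\hat q-q)^2,\qquad R=\inf_{\hat q}\sup_{\mathcal G(L,s)}\operatorname{MISE}(\hat q).$$
Let $\mu(u)$ be the conditional mean of $X$ under $G_1$ given that its first $d$ coordinates equal $u$. When $g_2$ is known, the integrated Cramér–Rao bound is $V_q/n$, where
$$V_q=\int_{[0,1]^d}q(u)^2\,\{\mu(u)-\mu\}'\Sigma^{-1}\{\mu(u)-\mu\}\,du .$$

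To estimate $q$, divide $[0,1]^d$ into equal cubes. Let $e_1,\dots,e_K$ be an orthonormal basis of the piecewise polynomials of degree less than $\lceil s\rceil$, extended by 0 outside $[0,1]^d$. Apply estimator (8) to $f=(e_1,\dots,e_K)'$, regarded as a function of the first $d$ coordinates, and set

$$\hat q=\sum_{r=1}^K\hat\psi_r\,e_r. \tag{9}$$

*Theorem 3.* Fix $d$, $s>0$ and $L\ge2$, and put
$$R^*=\min\Big\{n^{-2s/(2s+d)},\ \ \frac1n+\frac pN+N^{-2s/(2s+d)}\Big\}.$$

(a) For all $n\ge2$, all $N$ and all $p\ge d$, we have $R\le CR^*$.

(b) Let $\lambda>0$, and let $L$ exceed a constant depending on $s$ and $d$. For all sufficiently large $n$, all $N$ and all $p\ge n^{1+\lambda}$, we have $R\ge R^*/C$.

(c) If $s>d/2$, $n\to\infty$ and $N/(np+n^{1+d/(2s)})\to\infty$, then estimator (9) can be tuned so that $n\operatorname{MISE}(\hat q)\le V_q+o(1)$ uniformly over $\mathcal G(L,s)$. Moreover $V_q\le C$.

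The constants depend only on $d$, $s$, $L$ and, in part (b), $\lambda$.

Consider a twice-differentiable univariate density, so that $d=1$ and $s=2$, and let $p\ge n^{1+\lambda}$. Then $N^{-4/5}\le\max(1/n,\,p/N)$, and parts (a) and (b) give three regimes.

| Size of the reference sample | Order of the minimax MISE |
|---|---|
| $N\le pn^{4/5}$ | $n^{-4/5}$ |
| $pn^{4/5}\le N\le pn$ | $p/N$ |
| $N\ge pn$ | $1/n$ |

In the first regime merging does not improve the rate. In the last, the density is estimated at the parametric rate, although the number of parameters exceeds any constant multiple of $n$.

## 4. Examples

### 4.1. Normal covariates

Let $g_2=\phi_p$, unknown to the statistician, and let $\beta$ be a unit vector with first coordinate 0. For $f(x)=I(x_1\le0)$, the empirical distribution function has variance $1/(4n)$, whereas $V=1/(2\pi)$.

Suppose that $p/\{n\log(n+N)\}\to\infty$. Normal tail bounds show that $\bar X'x=(p/n)\{1+o_p(1)\}$ uniformly over the target observations $x$, and $\bar X'x=o_p(p/n)$ uniformly over the reference observations. The samples are therefore linearly separable with probability tending to 1. Along any sequence that maximizes the logistic likelihood, the fitted probabilities tend to the observed labels. The empirical likelihood estimator then reduces to the single-sample estimator. With $p=n^2$ and $N=n^4$, for example, it gains nothing, whereas estimator (8) attains $V$.

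### 4.2. Binary covariates

Condition (A3) does not require continuous data. Suppose that the coordinates are independent and two valued under $G_2$, and hence under $G_1$. Expand $h=\sum_Ah_A\chi_A$, where $\chi_A$ is the product of the standardized coordinates in the set $A$. The functions $E\{\chi_A(X)\mid S\}$ are orthogonal, with second moments $2^{-|A|}$. The left-hand side of (A3) is thus at least
$$\sum_{A\ne\emptyset}(2-2^{2-|A|})h_A^2\ge\sum_{|A|\ge2}h_A^2,$$
so (A3) holds with $\kappa=2$.

### 4.3. Scale mixtures

Condition (A3) cannot simply be omitted, even when $g_2$ is known. Let $G_2$ be an equal mixture of centred normal distributions with covariances $I$ and $4I$. Take $\beta=tv$, with $t$ near 1 and $v$ uniform on $\{\pm p^{-1/2}\}^p$. Conditions (A1) and (A2) hold. Under $G_1$ the second component has weight $\pi_t$, where $\operatorname{logit}(\pi_t)=3t^2/2$.

Reveal the component labels. Given the labels, the $\chi^2$-divergence of the law of the target data from its counterpart with centred components is at most $\cosh(4nt^2/p)^p-1$. This tends to 0 if $p/n^2\to\infty$. Only the Bernoulli labels are then informative, and the local asymptotic minimax variance for $\pi_t$ at $t=1$ is at least $\omega=\pi_1(1-\pi_1)$. Up to an exponentially small error, $\pi_t$ is the mean of $I(\|x\|^2>2p)$. For this function $V$ tends to $9\omega^2/(1+3\pi_1+9\omega)$, which is less than $\omega$.

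## 5. Outlook

Under (A1)–(A3), the efficiency gained by merging does not depend on estimating the density ratio. When $p\ge n^{1+\lambda}$, the reference sample size at which the gain becomes available is of order $np$.

Several questions remain. The construction sums over a net of the parameter space, so it shows what is statistically possible and is not a practical algorithm. We do not know whether the threshold can be reached in polynomial time. Our lower bounds leave open the range $p<n^{1+\lambda}$, and in particular the behaviour near $p=n$. The estimators use the class constants and the smoothness index, and adaptation to these has not been studied. Finally, conditioning on pair sums is specific to exponential tilts, and general weight functions would need another device.

## Appendix A

### A.1. Proof of lemma 1

A density $e^{-W}$ with $\nabla^2W\succeq L^{-1}I$ satisfies the Poincaré inequality $\operatorname{var}(k)\le LE\|\nabla k\|^2$ and the bound $E\exp\{u'(X-EX)\}\le\exp(L\|u\|^2/2)$ (Bakry *et al.*, 2014, chapters 4 and 5). The latter bound and Jensen's inequality give
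$$L^{-1}e^{-L\|u\|}\le E_2e^{u'X}\le Le^{L\|u\|+L\|u\|^2/2}.$$
Taking $u=\beta$ bounds $|\alpha|$, and (A1) follows.

Let $\tilde g$ be the density proportional to $e^{x'\beta}g_0$. It obeys the same Hessian bounds as $g_0$, and $L^{-2}\le g_1/\tilde g\le L^2$. Replacing $g_1$ by $\tilde g$ changes variances, both sides of (A3) and conditional densities by at most a fixed power of $L$. We may therefore work under $\tilde g$.

Put $\rho=-\nabla\log\tilde g$. Integration by parts gives $E(\rho)=0$, $E(X\rho')=I$ and $E(\rho\rho')=E(\nabla^2W)\preceq LI$. The Cauchy–Schwarz inequality yields $\operatorname{var}(X)\succeq L^{-1}I$, which gives (A2).

For (A3) we follow the projection argument of Johnson and Barron (2004). By truncation we may take $\chi$ bounded. Put
$$r=h(X)+h(X^*)-\chi(S),\qquad k(x)=E\chi(x+X^*),\qquad c=E(h\rho).$$
Then $\nabla k(x)=E\{\chi(x+X^*)\rho(X^*)\}$, so $E\{r\rho(X^*)\mid X\}=c-\nabla k(X)$. Hence $\|\nabla k(X)-c\|^2\le LE(r^2\mid X)$, and the Poincaré inequality gives $\operatorname{var}\{k(X)-c'X\}\le L^2E(r^2)$. Also $E(r\mid X)$ equals $h(X)-k(X)$ plus a constant, so $\operatorname{var}(h-k)\le E(r^2)$. Therefore $\operatorname{var}\{h(X)-c'X\}\le(1+L)^2E(r^2)$, which gives (A3).

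Given $S$ and the last $p-d$ coordinates of $X$, the first $d$ coordinates have a density $e^{-w}$ with $w$ strongly convex and $\nabla^2w\preceq2LI$. Expanding $w$ about its minimum shows that this density is at most $(L/\pi)^{d/2}$. Averaging over the last $p-d$ coordinates completes the proof. ∎

### A.2. Proof of lemma 2

*Tests.* For $\vartheta=(\vartheta_0,\vartheta_1')'$ put $w_\vartheta(s)=\exp(2\vartheta_0+s'\vartheta_1)$, so that $E_1\chi(S)=E_2\{w_\theta(S)\chi(S)\}$. Identify an affine function $\ell$ with its coefficient vector. Let $H$ be the set of pairs $\gamma=(\vartheta,\ell)$ with $\|\vartheta\|\le\kappa$ and $\|\ell\|\le1$, and put $u_\gamma=\ell w_\vartheta$. By (A1) and Hölder's inequality, the maps $\gamma\mapsto u_\gamma(S)$ and $\gamma\mapsto w_\vartheta(S)$ from $H$ to $L^4(G_2\otimes G_2)$ are bounded by $C$ and are $C$-Lipschitz.

Let $j_*\ge0$ be the least integer with $2^{-j_*}\le\varepsilon$. For $0\le j\le j_*$, take a $2^{-j}$-net $H_j$ of $H$ with $\log|H_j|\le Cp(j+1)$. Take a $\frac12$-net $\mathcal A$ of the unit sphere of $\mathbb R^K$ with at most $5^K$ points.

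A test $e$ is an $\mathbb R^K$-valued function $\tau_e(s,y)$, defined for $\|y\|\le1$, together with an envelope $r_e(s)\ge\|\tau_e(s,y)\|$. We use two kinds.

1. The first kind has $\tau_e=\varepsilon D(s)a$ and $r_e=\varepsilon|D|$, with $a\in\mathcal A$. At level 0, $D=u_\gamma$ with $\gamma\in H_0$. At level $j\in\{1,\dots,j_*\}$, $D=2^j(u_\gamma-u_{\tilde\gamma})$, where $\gamma\in H_j$, $\tilde\gamma\in H_{j-1}$ and $\|\gamma-\tilde\gamma\|\le3\cdot2^{-j}$.
2. The second kind has $\tau_e=-\varepsilon w_\vartheta(s)y$ and $r_e=\varepsilon w_\vartheta$, with $(\vartheta,\ell)\in H_{j_*}$. These tests are assigned to level $j_*$.

Every test has $E_2\{r_e(S)^4\}\le C\varepsilon^4$. Share a total weight $2^{-j-1}$ equally among the tests of level $j$. The resulting weights satisfy $\sum_e\pi_e\le1$ and, at level $j$,
$$\log(1/\pi_e)\le C(j+1)(p+K)=C(j+1)T\varepsilon^2 .$$

*Construction.* Denote the pairs by $(Y_t,Y_t^*)$ and their sums by $S_t$. Start from $M_0(e)=1$. At step $t$ form
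$$F_t(s,y)=\sum_e\frac{\pi_eM_{t-1}(e)\,\tau_e(s,y)}{1+2r_e(s)^2}.$$
This has the form $A_t(s)-b_t(s)y$ with $b_t(s)>0$. Let $m_t(s)$ be the projection of $A_t(s)/b_t(s)$ onto the unit ball. Then

$$F_t\{s,m_t(s)\}'\{y-m_t(s)\}\le0\quad\text{whenever }\|y\|\le1. \tag{10}$$

Now put
$$z_t(e)=\tau_e\{S_t,m_t(S_t)\}'\{h(Y_t)-m_t(S_t)\},\qquad
M_t(e)=M_{t-1}(e)\,\frac{1+z_t(e)+z_t(e)^2/2}{1+2r_e(S_t)^2}.$$
The numerator, which is that of Catoni (2012), is always positive. Finally, set $\hat m=T^{-1}\sum_{t=1}^Tm_t$.

*Two supermartingales.* Condition on the first $t-1$ pairs and on $S_t$. By (3), $\|m(S_t)\|\le1$ and the conditional mean of $z_t(e)^2$ is at most $4r_e(S_t)^2$. The conditional mean of $\sum_e\pi_e\{M_t(e)-M_{t-1}(e)\}$ is therefore at most
$$F_t\{S_t,m_t(S_t)\}'\{m(S_t)-m_t(S_t)\},$$
which is non-positive by (10). Thus $E\sum_e\pi_eM_T(e)\le1$.

Next condition on the first $t-1$ pairs only, and let $d_t(e)$ be the conditional mean of $z_t(e)$. Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have
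$$M_{t-1}(e)/M_t(e)\le\{1+2r_e(S_t)^2\}\{1-z_t(e)+z_t(e)^2/2\}.$$
Because $E_2(r_e^4)\le C\varepsilon^4$ and $\varepsilon\le1$, the right-hand side has conditional mean at most $1-d_t(e)+C_1\varepsilon^2\le\exp\{-d_t(e)+C_1\varepsilon^2\}$. Putting $Q(e)=\sum_td_t(e)-C_1T\varepsilon^2$, we obtain $E[\exp\{Q(e)\}/M_T(e)]\le1$.

By the Cauchy–Schwarz inequality, $\Omega=\sum_e\pi_e\exp\{Q(e)/2\}$ has mean at most 1. Also $Q(e)\le2\log\Omega+2\log(1/\pi_e)$ and $T\varepsilon^2\ge1$. Hence, simultaneously for all $j$ and all tests of level $j$,

$$\frac1T\sum_{t=1}^TE_2\big[\tau_e\{S,m_t(S)\}'\{m(S)-m_t(S)\}\big]\le(j+1)\varepsilon^2\xi_0, \tag{11}$$

where $\xi_0=C+2\max(\log\Omega,0)$ has $E(\xi_0^2)\le C$.

*Conclusion.* Let $\gamma=(\theta,\ell)$, and let $\gamma_j$ be a nearest point of $H_j$. Write
$$u_\gamma=u_{\gamma_0}+\sum_{j=1}^{j_*}(u_{\gamma_j}-u_{\gamma_{j-1}})+(u_\gamma-u_{\gamma_{j_*}}).$$
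Apply (11) to the tests of the first kind, and the Lipschitz bound to the last term. For every $a\in\mathcal A$ this gives
$$a'E_2\{u_\gamma(m-\hat m)\}\le\varepsilon\xi_0\sum_{j\ge0}(j+1)2^{-j}+C\varepsilon .$$
As $\|y\|\le2\max_{a\in\mathcal A}a'y$, inequality (4) follows.

For tests of the second kind, use $2y'(y-m)\ge\|y\|^2-\|m\|^2$ and Jensen's inequality in (11). This gives
$$E_2\{w_\vartheta(\|\hat m\|^2-\|m\|^2)\}\le2(j_*+1)\varepsilon\xi_0\le C\varepsilon^{1/2}\xi_0 .$$
Choose $\vartheta$ within $\varepsilon$ of $\theta$. Replacing $w_\vartheta$ by $w_\theta$ costs at most $C\varepsilon$, which proves (5). ∎

### A.3. Proof of lemma 3

By independence and symmetry, $\operatorname{cov}_1\{X,h(X)\}=\operatorname{cov}_1\{S,m(S)\}$ and $\operatorname{cov}_1\{X,k(X)\}=\operatorname{cov}_1\{S,\hat m(S)\}$. Let $\Delta$ be the difference of these $p\times K$ matrices. Condition (A1) gives $\|\mu\|\le C$. Applying (4) to multiples of $c'(s-2\mu)$, with $\|c\|=1$, shows that the operator norm of $\Delta$ is at most $C\xi\varepsilon$. Thus
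$$\sigma^2(\Pi k-\Pi h)=\operatorname{tr}(\Delta'\Sigma^{-1}\Delta)\le CK\xi^2\varepsilon^2,$$
which is (6).

Since $\Pi h(X)+\Pi h(X^*)$ is a function of $S$,
$$\sigma^2(\Pi h)=E_1[m(S)'\{\Pi h(X)+\Pi h(X^*)\}]\le2^{1/2}\sigma(\Pi h).$$
Hence

$$\sigma^2(\Pi h)\le2. \tag{12}$$

In particular $V\le2B^2$ under (3).

Apply (A3) to each coordinate of $h$, with $\chi$ the corresponding coordinate of $2m$. The left-hand sides sum to $2\sigma^2(h)-4\operatorname{tr}\operatorname{var}_1\{m(S)\}$. Therefore
$$2\operatorname{tr}\operatorname{var}_1\{m(S)\}\le\sigma^2(\Pi h)+(1-\kappa^{-1})\sigma^2(h-\Pi h).$$
Up to a constant, $\{k(X)+k(X^*)\}/2$ is the projection of $\hat m(S)$ onto the additive functions. Together with (4) and (5), this gives
$$\sigma^2(k)\le2\operatorname{tr}\operatorname{var}_1\{\hat m(S)\}\le2\operatorname{tr}\operatorname{var}_1\{m(S)\}+6\xi\varepsilon^{1/2}.$$
Subtract $\sigma^2(\Pi k)$ from both sides. Since $\sigma^2(\Pi h)-\sigma^2(\Pi k)\le2\sigma(\Pi h)\sigma(\Pi h-\Pi k)$, inequalities (6) and (12) give (7). ∎

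### A.4. Proofs of theorem 1 and corollary 1

By scaling take $B=1$. If $N<4J(p+K)$, both bounds follow from $\|\psi\|\le1$ and $V\le2$. Otherwise $T\ge p+K$ and $\varepsilon^2\le4J(p+K)/N$. The $j$th reference block is independent of $h_j$, so lemmas 2 and 3 apply conditionally at each stage. Below, $C_J$ depends only on $J$ and $\kappa$.

Let $k_j(x)=2E_1\hat m_j(x+X)$, and let $P_{\mathcal I}$ denote averaging over $\mathcal I$. Condition on all the data outside $\mathcal I$. The decomposition of Hoeffding (1948) gives

$$\hat\psi-\psi-P_{\mathcal I}\Pi f=\sum_{j=1}^J\{E_1\hat m_j(S)-E_1h_j(X)\}+(P_{\mathcal I}-E_1)\zeta+\mathcal R, \tag{13}$$

where $\mathcal R$ is a degenerate $U$-statistic with $E\|\mathcal R\|^2\le C_J/\nu^2$, and
$$\begin{aligned}\zeta&=\sum_{j=1}^Jk_j-\sum_{j=2}^Jh_j-\Pi f\\
&=(k_J-\Pi k_J)+\sum_{j=1}^J\Pi(k_j-h_j)+\sum_{j=1}^{J-1}(\mathrm{id}-\Pi)(k_j-h_{j+1}).\end{aligned}$$
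By (4), the first sum in (13) has mean square at most $C_J\varepsilon^2$. When $J=1$, both $\sigma(k_1)$ and $\sigma(\Pi f)$ are at most 2, and part (a) follows.

For part (b), the block $I_j$ is independent of $\hat m_j$, so $E\sigma^2(h_{j+1}-k_j)\le C_J/n_0$. Put
$$a_j=E\sigma^2(k_j-\Pi k_j),\qquad \varrho=n_0^{-1/2}+\varepsilon^{1/2}+K^{1/2}\varepsilon .$$
Then $a_1\le4$. Since $k_j$ and $h_{j+1}$ are bounded by $2^j$, we have $E\sigma^2(h_{j+1}-\Pi h_{j+1})\le a_j+C_Jn_0^{-1/2}$. Inequality (7) therefore gives $a_{j+1}\le(1-\kappa^{-1})a_j+C_J\varrho$. Using (6) in the second expression for $\zeta$, we find that
$$E\sigma^2(\zeta)\le8(1-\kappa^{-1})^{J-1}+C_J(\varrho+\varrho^2).$$

Choose $J$ so that the first term is at most $\delta/16$. For $n_0$ large, Young's inequality bounds the second term by $\delta/16+CK\varepsilon^2$, with $C=C(\delta,\kappa)$. For large $n$ we have $\nu\ge n/2$ and
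$$E\|P_{\mathcal I}\Pi f-\Gamma(\bar X-\mu)\|^2=V(1/\nu-1/n)\le C/n^2 .$$
The three terms on the right of (13) are orthogonal. The quantity in part (b) is thus at most
$$\frac{\delta}{2n}+\frac C{n^2}+C\Big(1+\frac Kn\Big)\varepsilon^2,$$
which proves part (b).

For the corollary, let $\delta\to0$ so slowly that $C(\delta,\kappa)\le n$ and $C(\delta,\kappa)np/N\to0$. Then $n^{1/2}\{\hat\psi-\psi-\Gamma(\bar X-\mu)\}\to0$ in mean square, uniformly. The variable $\Gamma(X-\mu)$ has variance $V\le2$. Its fourth moment under $G_1$ is bounded, by (A1) and $\|\Gamma\|^2\le\kappa V$. Lyapunov's theorem completes the proof. ∎

### A.5. A least favourable family

We perturb the base-line along a hidden direction and match low order normal moments, a device used by Diakonikolas *et al.* (2017). The tilt points in the same direction.

Fix an integer $k_0>1+1/\lambda$. The functions $1,t,\dots,t^{k_0-1},e^t$ are linearly independent on any interval. There is therefore a smooth, compactly supported function $b$ with
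$$\int b(t)\,t^j\phi_1(t)\,dt=0\quad(0\le j<k_0),\qquad\int b(t)\phi_1(t-1)\,dt=1.$$
Let $\rho(r)$ be the mean of $b(Y)b(Y^*)$ for a standard bivariate normal pair with correlation $r$. The Hermite expansion gives $|\rho(r)|\le\|b\|_\infty^2|r|^{k_0}$.

Write $x=(u,z)$, with $u\in\mathbb R^d$, $z\in\mathbb R^{p_0}$ and $p_0=p-d$. Let $a$ satisfy $\int a\phi_d=0$ and $\|a\|_\infty\|b\|_\infty\le1/2$, and put $\tau^2=\int a^2\phi_d$. For $v\in\{\pm p_0^{-1/2}\}^{p_0}$, consider the model

$$g_2(x)=\phi_p(x)\{1+a(u)b(v'z)\},\qquad\beta=(0,v),\qquad\alpha=-\tfrac12 . \tag{14}$$

It belongs to $\mathcal G(2)$, and $q=\phi_d(1+a)$ for every $v$. Let $P_a$ be the law of both samples when $v$ is uniformly distributed. Write the target observations as $(U_i,Z_i)$. Let $\tilde P_a$ have density $\tilde\Lambda=\prod_{i=1}^n\{1+a(U_i)\}$ with respect to $P_0$.

*Lemma 4.* Let $p\ge n^{1+\lambda}$. There are $c,C>0$, depending only on $\lambda$ and $d$, with the following properties.

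(a) If $n$ is large and $N\tau^2\le cp$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_a\|P_0)\le C(n\tau^2+1)$.

(b) If $n\to\infty$, $n\tau^2$ is bounded and $N\tau^2/p\to0$, the total variation distance between $P_a$ and $\tilde P_a$ tends to 0.

*Proof.* Under $P_0$, only $Z_1,\dots,Z_n$ depend on $v$. The likelihood ratio $\Lambda=dP_a/dP_0$ is the average, over the $P_0$-posterior of $v$, of the product of $1+a(u)b(v'z)$ over all $n+N$ observations. Let $v$ and $v^*$ be conditionally independent draws from this posterior, and put $r=v'v^*$. Each draw has the same joint law with $Z_1,\dots,Z_n$ as the true direction. Integrating out the other data gives

$$E_0(\Lambda^2)=E\Big[\prod_{i=1}^n\{1+\tau^2b(v'Z_i)b(v^{*\prime}Z_i)\}\ \{1+\tau^2\rho(r)\}^N\Big], \tag{15}$$

where $E_0$ is expectation under $P_0$.

The prior and the likelihood factorize over coordinates. Hence $r$ is an average of $p_0$ independent signs. For large $n$ their common mean satisfies
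$$0\le\bar r=E\tanh^2(n\bar Z_1/p_0^{1/2})\le n/p_0+n^2/p_0^2\le2n/p_0,$$
where $\bar Z_1$ is the first coordinate of $\bar Z=n^{-1}\sum_iZ_i$. By the choice of $k_0$, $p_0\bar r^{k_0}\to0$. Since $k_0\ge2$, the variable $D=p_0|r|^{k_0}$ is at most $C+Cp_0(r-\bar r)^2$. Hoeffding's inequality then gives $E\exp(c_1D)\le C$ for some $c_1>0$.

The logarithm of the last factor in (15) is at most $C(N\tau^2/p)D$ in absolute value. The product over $i$ is at most $\exp(n\tau^2\|b\|_\infty^2)$. As $\mathrm{KL}(P_a\|P_0)\le\log E_0(\Lambda^2)$, part (a) follows.

In part (b), the same bounds show that the last factor tends to 1 in mean and that the product over $i$ is bounded. The residuals $Z_i-\bar Z$ are independent of $(v,v^*,\bar Z)$. Represent them as $W_i-\bar W$, where the $W_i$ are independent standard normal vectors, independent of $(v,v^*,\bar Z)$. Both $v'\bar Z$ and $v^{*\prime}\bar Z$ are normal with mean 1 and variance $1/n$. Thus
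$$v'Z_i=1+v'W_i+o_p(1),\qquad v^{*\prime}Z_i=1+v^{*\prime}W_i+o_p(1),$$
with remainders that do not depend on $i$. The function $b$ is bounded and Lipschitz, and $r\to0$ in probability. The law of large numbers, applied conditionally on $(v,v^*)$, gives $n^{-1}\sum_ib(v'Z_i)b(v^{*\prime}Z_i)\to1$ in probability. Hence $E_0(\Lambda^2)=\exp(n\tau^2)+o(1)$.

On the other hand,
$$E_0(\Lambda\tilde\Lambda)=E\prod_{i=1}^n\{1+\tau^2b(v'Z_i)\}=(1+\tau^2)^n=E_0(\tilde\Lambda^2).$$
Therefore $E_0(\Lambda-\tilde\Lambda)^2\to0$. ∎

### A.6. Proof of theorem 2

Take $d=1$ and fix $M>0$. For $|t|\le M$, put $a=tn^{-1/2}\{f_0-Ef_0(U)\}/\sigma_0$. For large $n$ the models (14) lie in $\mathcal N(\eta)$. They have $n\tau^2=t^2$ and $\psi=Ef_0(U)+t\sigma_0n^{-1/2}$.

Under $\tilde P_a$, the Fisher information for $t$ tends to 1, uniformly in $|t|\le M$. Give $t$ the prior density $M^{-1}\cos^2\{\pi t/(2M)\}$, whose information is $\pi^2/M^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $t$ is at least $\{1+\pi^2/M^2+o(1)\}^{-1}$.

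Estimators of $t$ may be truncated to $[-M,M]$, which makes the loss bounded. By lemma 4(b) and dominated convergence, the same bound holds under $P_a$, up to $o(1)$. The maximum risk is at least this Bayes risk. Multiply by $\sigma_0^2$ and let $M\to\infty$. ∎

### A.7. Proof of theorem 3

(a) By lemma 1 and orthonormality, the vector $f$ used in (9) satisfies (3) with $B$ independent of $K$. The squared error of the piecewise polynomial approximation to $q$ is at most $CK^{-2s/d}$. Theorem 1(a) gives
$$\operatorname{MISE}(\hat q)\le C\{1/n+(p+K)/N+K^{-2s/d}\}.$$
Taking $K$ of order $N^{d/(2s+d)}$ gives the second expression in $R^*$. The ordinary projection estimator from the target sample has risk at most $C(K/n+K^{-2s/d})$, which gives the first.

(b) Put $\varrho=\min\{p/N,\,n^{-2s/(2s+d)}\}$, $M=\lceil\varrho^{-1/(2s)}\rceil$ and $K=M^d$. Let $\chi\ne0$ be smooth and supported in $(0,1)^d$, with integral 0. For signs $\omega_j$, indexed by $j\in\{0,\dots,M-1\}^d$, define $a_\omega$ by
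$$\phi_d(u)\,a_\omega(u)=c_0M^{-s}\sum_j\omega_j\,\chi(Mu-j).$$
For small $c_0$, the models (14) with $a=a_\omega$ lie in $\mathcal G(L,s)$. They have $\tau^2\le Cc_0^2M^{-2s}$, so $N\tau^2\le Cc_0^2p$ and $n\tau^2\le Cc_0^2K$. Lemma 4(a) gives $\mathrm{KL}(P_{a_\omega}\|P_0)\le C(c_0^2K+1)$.

Since $K\to\infty$ with $n$, there are at least $2^{K/8}$ sign vectors at pairwise Hamming distance at least $K/8$. The corresponding densities $q$ are separated in squared $L^2$-distance by a constant multiple of $M^{-2s}$. For small $c_0$, Fano's inequality (Tsybakov, 2009, chapter 2) yields $R\ge\varrho/C$.

Next take $\beta=0$ and $g_1=g_2=\phi_p(x)\{1+a_\omega(u)\}$, now with $M$ a large multiple of $(n+N)^{1/(2s+d)}$. The divergence from the unperturbed model is at most $(n+N)\tau^2$, and the same argument gives $R\ge(n+N)^{-2s/(2s+d)}/C$. Finally, take $g_2=\phi_p$ and compare $\beta=0$ with $\beta=(n^{-1/2},0,\dots,0)'$. The two-point bound gives $R\ge1/(Cn)$. The largest of these three lower bounds is at least $R^*/C$.

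(c) Choose $K$ so that $K/n^{d/(2s)}\to\infty$, $K\le n$ and $nK/N\to0$. The approximation error is then $o(1/n)$. For this $f$,
$$\operatorname{cov}_1(X,e_r)=\int e_r(u)\,q(u)\{\mu(u)-\mu\}\,du .$$
Bessel's inequality shows that the quantity $V$ in (2) is at most $V_q$. Theorem 1(b), with $\delta\to0$ slowly, now gives the risk bound. For each fixed model $V\to V_q$ as $K\to\infty$, so (12) gives $V_q\le2B^2$. ∎
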